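\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nul}{\mathcal{N}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{\bf Lower bounds for phaseless weighted $\ell_1$ minimization with a support estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}: We prove lower bounds on the number $m$ of real magnitude measurements needed for uniform noiseless recovery by weighted $\ell_1$ minimization. Let the weights be positive, and let the support estimate have size $r\to\infty$ and accuracy $\alpha\in(0.24,1)$. For every measurement matrix, $m$ must exceed both $r$ and $2\alpha r$ by a positive multiple of $r$. Under a nondegeneracy condition that holds for almost every matrix, $m\geq(1+\alpha-\sigma(\alpha)-o(1))r$ with an explicit function $\sigma$. When few nonzero entries lie outside the estimate, this bound is within $5\%$ of the optimum for $\alpha\geq 1/2$ and within $1\%$ for $\alpha\geq 3/4$. If one nondegenerate matrix has to serve all $k$-sparse signals in $\R^N$ and all estimates contained in their supports, with a weight $\omega<1$ and $k/N\geq 2/(3-\omega)$, then the minimal number of rows is exactly $N+k-1$.
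\\
{\bf Keywords}: Phaseless compressive sensing; Support estimate; Weighted null space property; Erasures; Minimal number of measurements.

\section{Introduction}

In phaseless compressive sensing, a sparse signal $x\in\R^N$ has to be found, up to its sign, from the entrywise magnitudes $|Ax|$, where $A\in\R^{m\times N}$. Wang and Xu \cite{wx} characterized the matrices for which $\ell_1$ minimization succeeds. It is known that $O(k\log(eN/k))$ Gaussian rows are enough for all $k$-sparse signals \cite{vx,gwx}. Following the linear theory of \cite{fmsy}, Zhou and Yu \cite{zy} brought an estimate $\tilde T$ of the support into the decoder:
\begin{align}
\min_{z\in\R^N}\ \|z\|_{1,\w}=\sum_{i=1}^N\w_i|z_i|\quad\text{subject to }|Az|=|Ax|,\qquad
\w_i=\begin{cases}\omega\in[0,1], & i\in\tilde T,\\ 1,& i\notin\tilde T.\end{cases}\label{min}
\end{align}
They gave a sufficient condition based on the strong restricted isometry property, and a weighted null space property that is also necessary (see \cite{huo} for a related model). They then asked for direct constructions of matrices with the latter property.

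In this paper, we ask how few rows such a construction can have. We say that $A$ \emph{recovers} $x$ if the solution set of (\ref{min}) is $\{\pm x\}$. Let $|\tilde T|=r$, $1\leq a\leq r$, $0\leq s\leq N-r$ and $k=a+s$, and consider the signal class
$$
\Sigma=\{x\in\R^N:\ |\supp(x)\cap\tilde T|\leq a,\ |\supp(x)\setminus\tilde T|\leq s\}.
$$
In the notation of \cite{zy}, $r=\rho k$ and the accuracy of the estimate is $\alpha=a/r$. An accurate estimate is thus a set on which the signal is dense, however large $N$ may be.

To our knowledge, two kinds of lower bounds have been available.
\begin{itemize}
\item The measurements must separate the signals. This needs $2k-1$ rows \cite{bce}, and $2k$ generic rows already separate all $k$-sparse vectors \cite{wx,at}.
\item The matrix must also work when the signs are observed. Let $\mu(n,s)$ be the least number of rows of a matrix with $n$ columns and the classical null space property of order $s$. It has the order of $s\log(en/s)$ \cite{ln,fr}, and $\mu(n,0)=0$. With signs, $r+\mu(N-r,s)$ rows suffice, since the entries in $\tilde T$ can be read directly. See \cite{ms} for Gaussian matrices.
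\end{itemize}
If few entries lie outside the estimate, in the sense that $s\log(eN/s)=o(r)$, these arguments cannot give more than $(\max\{1,2\alpha\}+o(1))r$. On the other side, an elementary design uses $(1+\alpha+o(1))r$ rows (Lemma 3).

We show that this design is close to optimal. Call $A$ \emph{nondegenerate} if for each $j\leq k-1$ it has $j$ rows in which any $j$ columns are independent. Let $\alpha_0=0.2390\ldots$ and $\sigma$ be as in (\ref{profile}) below. Suppose that $A$ recovers $\Sigma$, that $\omega>0$ and that $\alpha>\alpha_0$. As $r\to\infty$, Theorems 1 and 2 give
\begin{align*}
\frac mr&\geq 1+\frac{(1+\alpha)(\alpha-\alpha_0)}{2(1-\alpha_0)}-o(1)&&\text{for every $A$,}\\
\frac mr&\geq 1+\alpha-\sigma(\alpha)-o(1)&&\text{for nondegenerate $A$.}
\end{align*}
At $\alpha=1/2$ the two constants are $1.257\ldots$ and $1.425\ldots$, against the earlier $1$ and the achievable $1.5$. For nondegenerate matrices built before the estimate is known, Theorem 3 closes the gap when $\omega<1$ and $k/N$ is large enough. Theorem 4 covers any number of entries outside the estimate. It shows that losing the signs costs at least $a-1$ additional rows if $\omega=0$, and at least $2a-r-1$ additional rows if $\omega>0$ and $A$ is nondegenerate.

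Section 2 develops the tools and gives the elementary design. Sections 3 and 4 treat arbitrary and nondegenerate matrices, respectively. Section 5 takes the entries outside the estimate into account, and Section 6 states what remains open.

We write $[n]=\{1,\ldots,n\}$ and denote the kernel of $A$ by $\Nul(A)$. The submatrix with rows in $S$ is $A_S$, and $A_{S,J}$ has rows in $S$ and columns in $J$. The restriction of a vector $h$ to $T$ is $h_T$, the number of its nonzero entries is $\|h\|_0$, and $\|h\|_{(j)}$ is the sum of the $j$ largest numbers $|h_i|$. In asymptotic statements, $r\to\infty$ and $\alpha$ is the limit of $a/r$, while $N$, $s$ and $\omega$ may vary freely.

\section{Null Spaces after Erasures}

The weighted null space property of \cite{zy} compares $u+h$ with $u-h$ for $u\in\Nul(A_S)$ and $h\in\Nul(A_{S^c})$. The choice $S=\emptyset$ gives the linear null space property. Our first lemma shows that an inequality of the linear type survives when the rows in $S$ are erased, provided that we ignore a suitable set $J$ of coordinates.

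\begin{lemma}
Let $S\subseteq[m]$, and let $T,J,Z$ partition $[N]$. Assume that the rows of $A_{S,J}$ are independent, that $0\neq p\in\Nul(A_S)$ is supported in $J$, and that $0\neq h\in\Nul(A_{S^c})$.

(a) For each $\epsilon\in\{1,-1\}$ there are $x$ and $z\neq\pm x$ with $|Ax|=|Az|$, $\supp(p)\subseteq\supp(x)\subseteq T\cup J$, and
$$
\frac{|x_i|-|z_i|}{2}=\begin{cases}|h_i|,& i\in T,\\ -|h_i|,& i\in Z,\\ \epsilon\,\sign(p_i)h_i,& i\in\supp(p).\end{cases}
$$

(b) If $A$ recovers every vector supported in $T\cup J$, and $p_i\neq0$ for all $i\in J$ with $\w_i>0$, then $\|h_T\|_{1,\w}<\|h_Z\|_{1,\w}$.
\end{lemma}

\noindent{\bf Proof.} Since $A_{S,J}$ is onto, there is $u^0\in\Nul(A_S)$ equal to $h$ on $T$ and to $-h$ on $Z$. Put $u=u^0+\epsilon\lambda p$. Take $\lambda>0$ so large that $|u_i|>|h_i|$ and $\sign(u_i)=\epsilon\,\sign(p_i)$ on $\supp(p)$. Let $x=u+h$ and $z=u-h$. Every row of $A$ annihilates $u$ or $h$, so $|Ax|=|Az|$. Both $u$ and $h$ are nonzero, so $z\neq\pm x$. We have $(x_i,z_i)=(2h_i,0)$ on $T$ and $(x_i,z_i)=(0,-2h_i)$ on $Z$. On $\supp(p)$, both $x_i$ and $z_i$ have the sign of $u_i$. This proves (a).

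In the situation of (b), $\|x\|_{1,\w}<\|z\|_{1,\w}$, that is,
$$
\|h_T\|_{1,\w}+\epsilon\sum_{i\in J}\w_i\,\sign(p_i)h_i<\|h_Z\|_{1,\w}.
$$
Now average over the two values of $\epsilon$.\qed

\noindent{\bf Remark 1}\,\, The pairs $u\pm h$ come from \cite{bce,wx}. The additional step here is to let $u$ go to infinity in both directions along $p$.\medskip

Next we need to know that a large kernel contains a vector whose entries are about as uneven as Gaussian samples. Let $g$ be a standard normal variable. For $0<q\leq1$, define $t_q\geq0$ by $\mathbb P(|g|>t_q)=q$, and put
$$
L(q)=\frac{\E\,|g|\mathbf 1_{\{|g|>t_q\}}}{\E|g|}=\exp(-t_q^2/2),\qquad L(0)=0.
$$
Then $L$ is a continuous increasing bijection of $[0,1]$. We set
\begin{align}
\alpha_0=L^{-1}(1/2)=0.2390\ldots,\qquad \sigma(\alpha)=L^{-1}(1-L(\alpha)).\label{profile}
\end{align}
Note that $\sigma$ is decreasing, and that $\sigma(\alpha)<\alpha$ exactly when $\alpha>\alpha_0$.

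We use the following theorem of Forster \cite{fo}. If $n\geq d$ and any $d$ of the vectors $f_1,\ldots,f_n\in\R^d$ are independent, then there is an invertible matrix $P$ such that the unit vectors $\xi_i=Pf_i/\|Pf_i\|_2$ satisfy $\sum_i\xi_i\xi_i^T=(n/d)I_d$.

\begin{lemma}
Let $\beta,q_1,q_2\in(0,1]$ satisfy $\beta L(q_1)+L(q_2)>1$. There is an integer $d_0=d_0(\beta,q_1,q_2)$ such that, for any $n$, every subspace $H\subseteq\R^n$ with $\dim H\geq d_0$ contains a vector $h\neq0$ with
\begin{align}
\beta\|h\|_{(\lfloor q_1n\rfloor)}+\|h\|_{(\lfloor q_2n\rfloor)}\geq\|h\|_1.\label{uneven}
\end{align}
\end{lemma}

\noindent{\bf Proof.} Choose $0<\delta<\min\{q_1,q_2\}$ and then $d=d_0\geq 2$ so that
\begin{align}
\beta L(q_1-\delta)+L(q_2-\delta)-\frac{2}{\delta\sqrt d}>1.\label{choice}
\end{align}
We may assume that $\dim H=d$, and write $H=\{(\langle f_i,y\rangle)_{i\in[n]}:y\in\R^d\}$. Inequality (\ref{uneven}) passes to limits of unit vectors, so we may also assume that any $d$ of the $f_i$ are independent. After a change of the variable $y$, Forster's theorem gives $f_i=\nu_i\xi_i$ with $\nu_i>0$ and $\xi_i$ as above. In particular, $\sum_{i,j}\langle\xi_i,\xi_j\rangle^2=n^2/d$.

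Let $y$ be standard Gaussian, $g_i=\langle\xi_i,y\rangle$ and $h_i=\nu_ig_i$. For $q\in\{q_1,q_2\}$, consider the random set $T=\{i:|g_i|>t_{q-\delta}\}$, whose mean size is $(q-\delta)n$. The function $t\mapsto\mathbf 1_{\{|t|>t_{q-\delta}\}}$ is even, so its Hermite expansion has only even degrees. Its variance is at most $1/4$. Hence the events $i\in T$ and $j\in T$ have covariance at most $\langle\xi_i,\xi_j\rangle^2/4$, and Chebyshev's inequality gives
$$
\mathbb P(|T|>qn)\leq\frac1{4d\delta^2}.
$$
By the Cauchy--Schwarz inequality and $\E|g|>1/2$,
\begin{align*}
\E\|h\|_{(\lfloor qn\rfloor)}&\geq\E\|h_T\|_1-\sum_i\nu_i\,\E\,|g_i|\mathbf 1_{\{|T|>qn\}}
\geq\Big(L(q-\delta)-\frac1{\delta\sqrt d}\Big)\E\|h\|_1.
\end{align*}
By (\ref{choice}), the left side of (\ref{uneven}) has a strictly larger mean than the right side. So some $h\in H$ satisfies (\ref{uneven}) strictly, and this $h$ is nonzero.\qed

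\noindent{\bf Remark 2}\,\, The Gaussian profile and the constant $\alpha_0$ belong to the linear theory. They appear in Schneider's construction of neighborly polytopes \cite{sc} and in the threshold for $\ell_1$ decoding with Gaussian matrices \cite{dmt}. Lemma 2 is only a tool here, and we make no claim of novelty for it.\medskip

The last lemma of this section gives the design against which we measure our bounds. Let $V=(1/(i+j))\in\R^{(k-1)\times N}$. It is a Cauchy matrix, so all its minors are nonzero.

\begin{lemma}
Let $G\in\R^{m_0\times(N-r)}$ recover all $s$-sparse vectors with unit weights. Then the map $Ax=(x_{\tilde T},\,Gx_{\tilde T^c},\,Vx)$ has $r+k-1+m_0$ rows and recovers $\Sigma$ for every $\omega\in[0,1]$. The map $Ax=(x,Vx)$ has $N+k-1$ rows and recovers all $k$-sparse vectors for every $\tilde T$ and $\omega$.
\end{lemma}

\noindent{\bf Proof.} Let $|Az|=|Ax|$ and $\|z\|_{1,\w}\leq\|x\|_{1,\w}$. For the first map, $|z_{\tilde T}|=|x_{\tilde T}|$. Hence $\|z_{\tilde T^c}\|_1\leq\|x_{\tilde T^c}\|_1$, and so $z_{\tilde T^c}=\pm x_{\tilde T^c}$. Thus $|z|=|x|$ for both maps. The vectors $u=x+z$ and $v=x-z$ therefore satisfy $\|u\|_0+\|v\|_0\leq k$, and each of the $k-1$ rows of $V$ annihilates one of them. If both were nonzero, at most $(\|u\|_0-1)+(\|v\|_0-1)\leq k-2$ rows could do so.\qed

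One can take $m_0=0$ if $s=0$, and $m_0=O(s\log(eN/s))$ otherwise \cite{vx}. The first design then has
\begin{align}
m=r+a-1+O(s\log(eN/s))\label{upper}
\end{align}
rows, where the last term is absent if $s=0$.

\section{Arbitrary Matrices}

Suppose that $\omega>0$ and that $A$ recovers $\Sigma$. Let $B\in\R^{m\times r}$ consist of the columns of $A$ in $\tilde T$. Deleting columns only removes competitors from (\ref{min}), and the weight is constant on $\tilde T$. Therefore
\begin{align}
\text{$B$ recovers every $a$-sparse vector in $\R^r$ with unit weights.}\label{B}
\end{align}
We shall apply Lemma 1(b) to pairs of the following kind.

\begin{definition}
A pair $(S,J)$ with $S\subseteq[m]$ and $\emptyset\neq J\subseteq[r]$ is admissible if the rows of $B_{S,J}$ are independent and $\Nul(B_{S,J})$ contains a vector without zero entries.
\end{definition}

The second requirement means that no coordinate vanishes identically on $\Nul(B_{S,J})$. Every pair $(\emptyset,J)$ is admissible, and admissibility is kept when $S$ shrinks. We want $S$ to be large and $J$ to be small. For a general matrix, many minors may vanish, and such a pair has to be obtained from the recovery property itself.

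\begin{lemma}
Assume (\ref{B}) and $m<r+a-1$. For every integer $0\leq j\leq a-1$ there is an admissible pair with
$$
|S|\geq j,\qquad |J|\leq\max\Big\{\frac{2(j+1)(m-j)}{m-j+a},\ j+2\sqrt r\Big\}.
$$
\end{lemma}

\noindent{\bf Proof.} We first record that
\begin{align}
\|Bp\|_0\geq a\quad\text{for every $a$-sparse $p\neq0$.}\label{dist}
\end{align}
Otherwise take $T\supseteq\supp(p)$ with $|T|=a$. Some $v\neq0$ supported in $T$ is annihilated by all the rows in $\supp(Bp)$. Then $p+v$ and $p-v$ are $a$-sparse, have the same measurements, and are not equal up to sign. They cannot both be recovered.

For an admissible pair, write $F=\Nul(B_{S,J})$ and $D=\dim F=|J|-|S|$. Put two indices of $J$ in the same \emph{class} if their coordinate functionals are proportional on $F$. These functionals span the dual of $F$, so there are at least $D$ classes.

\medskip\noindent\emph{Step 1: a count for maximal $S$.} Suppose that $|S|$ is maximal for the given $J$, and that every class has at least $b$ elements. Put $Q=|J|-(D-1)b$. We claim that
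\begin{align}
Q\leq a\quad\Longrightarrow\quad (m-|S|)\,Q\geq a|J|.\label{count}
\end{align}
On $F$, each row of $B$ is either zero or proportional to the coordinates of one class. Indeed, any other row would cut out a hyperplane of $F$ on which no coordinate vanishes identically, and it could be added to $S$. So at most $m-|S|$ rows are distributed among at most $|J|/b$ classes. Select the $D-1$ classes with the most rows, and take $0\neq p\in F$ vanishing on them. After extending $p$ by zero, we have
$$
\|p\|_0\leq Q,\qquad \|Bp\|_0\leq(m-|S|)\Big(1-\frac{(D-1)b}{|J|}\Big)=\frac{(m-|S|)\,Q}{|J|}.
$$
Now (\ref{count}) follows from (\ref{dist}).

\medskip\noindent\emph{Step 2: a starting pair.} Take $J=[r]$ with $|S|$ maximal, and use $b=1$, so that $Q=|S|+1$. If $Q\leq a$, then (\ref{count}) and $(a-Q)(r-Q)\geq0$ give
$$
m+1\geq Q+\frac{ar}{Q}\geq a+r,
$$
contrary to our assumption. Hence $|S|\geq a>j$.

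\medskip\noindent\emph{Step 3: a smallest $J$.} Among the admissible pairs with $|S|\geq j$, fix one for which $|J|$ is minimal. For this $J$, let $|S|=j+f$ be maximal. We claim:
\begin{quote}
If $(S',J)$ is admissible, $|S'|=j+f'\geq j$, and its kernel $F'$ has dimension $D'\geq2$, then each of its classes has at least $f'+2$ elements.
\end{quote}
Let $Y$ be a class. The kernel of $B_{S',J\setminus Y}$ is identified with $\{u\in F':u_Y=0\}$. It has dimension $D'-1$, and no coordinate in $J\setminus Y$ vanishes identically on it. A row basis of $B_{S',J\setminus Y}$ therefore forms an admissible pair with $J\setminus Y$. This basis has
$$
|J|-|Y|-(D'-1)=j+f'+1-|Y|
$$
elements. By the minimality of $|J|$, this number is at most $j-1$, which proves the claim.

\medskip\noindent\emph{Step 4: the size of $J$.} Put $E=|J|-j=D+f$. If $D\geq3$, we use $b=f+2$ in Step 1. Then $(D-1)b\geq2(E-1)$, and so
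$$
Q\leq 2j+2-|J|\leq j+1\leq a.
$$
By (\ref{count}), $(m-j)(2j+2-|J|)\geq a|J|$. This is the first bound in the lemma.

If $D\leq2$ and $E\geq4$, then $f'=\lfloor E/2\rfloor\leq f$. Take $S'\subseteq S$ with $j+f'$ elements. The pair $(S',J)$ has at least $\lceil E/2\rceil\geq2$ classes, and by Step 3 each has at least $E/2$ elements. Thus $E^2\leq4r$. Finally, if $E\leq3$, then $E^2\leq 4r$ holds because $E\leq r$. In both cases $|J|\leq j+2\sqrt r$.\qed

We can now state the lower bound that holds without any condition on the matrix.

\begin{theorem}
Let $0<\omega\leq1$, $r\to\infty$ and $a/r\to\alpha\in(\alpha_0,1]$. Every $A\in\R^{m\times N}$ that recovers $\Sigma$ satisfies
\begin{align}
m\geq\Big(1+\frac{(1+\alpha)(\alpha-\alpha_0)}{2(1-\alpha_0)}-o(1)\Big)r.\label{all}
\end{align}
\end{theorem}

\noindent{\bf Remark 3}\,\, The constant in (\ref{all}) is larger than $1$. Replacing $\alpha_0$ by $1/4$ shows that it is also at least $2\alpha+(1-\alpha)(5-4\alpha)/6$. Let $\alpha_0<\alpha<1$ and $s\log(eN/s)=o(r)$. Then (\ref{min}) needs more rows, by a constant factor, than either weighted $\ell_1$ minimization with signs or exhaustive search without them.\medskip

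\noindent{\bf Proof of Theorem 1.} Fix $0<\lambda<(\alpha-\alpha_0)/(1-\alpha_0)$. Then $\lambda<\alpha$, and we can fix $q$ with $\alpha_0<q<(\alpha-\lambda)/(1-\lambda)$. Put $j=\lfloor(1+\alpha)\lambda r/2\rfloor$ and $d_0=d_0(1,q,q)$. It is enough to show that $m\geq r+j-d_0$ for large $r$, so we may assume $m\leq r+j$.

For large $r$ we have $j\leq a-2$, and Lemma 4 applies. As $m-j\leq r$, it gives an admissible pair with $|S|\geq j$ and
$$
|J|\leq\max\Big\{\frac{2(j+1)}{1+a/r},\ j+2\sqrt r\Big\}\leq(\lambda+o(1))r.
$$
In particular, $a-|J|\geq q(r-|J|)$ for large $r$.

Let $0\neq h\in\Nul(B_{S^c})$, and let $T$ index the $a-|J|$ entries of $h$ outside $J$ that are largest in magnitude. By (\ref{B}) and Lemma 1(b),
$$
2\|h_{J^c}\|_{(a-|J|)}<\|h_{J^c}\|_1.
$$
So the map $h\mapsto h_{J^c}$ is injective on $\Nul(B_{S^c})$. By Lemma 2, its image has dimension less than $d_0$. Hence $r-(m-|S|)<d_0$, and $m>r+j-d_0$.\qed

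\section{Nondegenerate Matrices}

In Section 3 the set $J$ was fixed before the kernel vector $h$. Much stronger bounds follow if $J$ can be chosen after $h$.

\begin{definition}
The matrix $A\in\R^{m\times N}$ is nondegenerate if for every $1\leq j\leq k-1$ there is a set $S$ of $j$ rows such that all $j\times j$ minors of $A_S$ are nonzero.
\end{definition}

Only one set of rows is required for each $j$. The condition holds for almost every matrix with $m\geq k-1$, and for both designs in Lemma 3. For such a set $S$ and any $J$ with $|J|=j+1$, the rows of $A_{S,J}$ are independent, and by Cramer's rule its kernel is spanned by a vector without zero entries. This is also true for $j=0$ and $S=\emptyset$.

\subsection{Fixed Estimate}

To obtain a bound for finite $r$, we complement Lemma 2 by a statement on two-dimensional kernels. In the linear theory such kernels were studied by McMullen and Shephard \cite{mcs}.

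\begin{lemma}
Let $1\leq c<n$. Every two-dimensional subspace of $\R^n$ contains $h\neq0$ with
$$
\|h\|_1-\|h\|_{(n-c)}\leq\frac{4c^2}{(n-c)^2}\|h\|_1.
$$
\end{lemma}

\noindent{\bf Proof.} By Auerbach's lemma, the subspace has a basis $u,v$ with $\|u\|_1=\|v\|_1=1$ and $\|y_1u+y_2v\|_1\geq\max\{|y_1|,|y_2|\}$. Write $(u_i,v_i)=\pm\nu_i(\tau_i,1-|\tau_i|)$ with $\nu_i\geq0$ and $\tau_i\in[-1,1]$. Then $\sum_i\nu_i=2$.

Sort the indices by $\tau_i$, and form $K=\lfloor n/c\rfloor\geq(n-c)/c$ disjoint blocks of $c$ consecutive indices. For a block, let $M$ be the sum of its $\nu_i$, and let $\Delta$ be the length of the interval spanned by its $\tau_i$. Each of these quantities has sum at most $2$ over the blocks. By the Cauchy--Schwarz inequality, some block has $M\Delta\leq4/K^2$.

Let $\tau$ be the midpoint of its interval, and put $h=(1-|\tau|)u-\tau v$. Then $\|h\|_1\geq1/2$ and
$$
|h_i|=\nu_i\big|(1-|\tau|)(\tau_i-\tau)+\tau(|\tau_i|-|\tau|)\big|\leq\nu_i|\tau_i-\tau|.
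$$
The sum of $|h_i|$ over the block is thus at most $M\Delta/2\leq4\|h\|_1/K^2$.\qed

\begin{theorem}
Let $0<\omega\leq1$, and let the nondegenerate matrix $A\in\R^{m\times N}$ recover $\Sigma$.

(a) If $r\to\infty$ and $a/r\to\alpha\in(\alpha_0,1]$, then $m\geq(1+\alpha-\sigma(\alpha)-o(1))r$.

(b) If $r/2\leq a<r$, then $m\geq r+a-2-\lceil4r(r-a)^2/a^2\rceil$.
\end{theorem}

\noindent{\bf Remark 4}\,\, Table 1 compares the bounds. The relative gap $\sigma(\alpha)/(1+\alpha)$ is below $5\%$ for $\alpha\geq1/2$, and below $1\%$ for $\alpha\geq3/4$. If $s=0$ and $1\leq r-a\leq a/(2\sqrt r)$, then (b) and (\ref{upper}) place the optimum over nondegenerate matrices between $r+a-3$ and $r+a-1$.\medskip

\begin{table}[htbp]
\centering
\begin{tabular}{l|ccccc}
Accuracy $\alpha$&0.4&0.5&0.6&0.75&0.9\\ \hline
Earlier arguments, at most $\max\{1,2\alpha\}$&1&1&1.2&1.5&1.8\\
Theorem 1 (all matrices)&1.148&1.257&1.379&1.587&1.825\\
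Theorem 2 (nondegenerate matrices)&1.280&1.425&1.557&1.735&1.898\\
Design of Lemma 3&1.4&1.5&1.6&1.75&1.9
\end{tabular}
\caption{Limits of $m/r$, rounded down, for $\omega>0$ and $s\log(eN/s)=o(r)$.}
\end{table}

\noindent{\bf Remark 5}\,\, By \cite[Theorem 2]{zy}, the phaseless weighted null space property of order $k$ means that all $k$-sparse vectors are recovered. If $\omega>0$, dividing the $i$th column by $\w_i$ removes the weights and preserves nondegeneracy. Theorems 1 and 2 then apply with $(r,a,s)=(N,k,0)$, whatever the estimate is. For example, let $N=2k$ be large. Every matrix with this property has more than $2.51k$ rows, and a nondegenerate one has more than $2.85k$ rows, while $3k-1$ rows suffice. The earlier lower bound was $2k$.\medskip

\noindent{\bf Proof of Theorem 2.} Let $B$ be as in (\ref{B}), and let $1\leq\ell\leq a-1$. Take a set $S$ of $a-1-\ell$ rows from Definition 2. Given $0\neq h\in\Nul(B_{S^c})$, order its entries by decreasing magnitude. Let $T$ index the first $\ell$ entries, $J$ the next $a-\ell$, and $Z$ the last $r-a$. The pair $(S,J)$ is admissible, so Lemma 1(b) gives
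\begin{align}
\|h\|_{(\ell)}<\|h\|_1-\|h\|_{(a)}\qquad\text{for all }0\neq h\in\Nul(B_{S^c}).\label{flat}
\end{align}
Counting the rows of $B_{S^c}$, we also have
\begin{align}
m\geq r+a-1-\ell-\dim\Nul(B_{S^c}).\label{rank}
\end{align}

For (a), fix $q_1\in(\sigma(\alpha),\alpha)$, and then $q_2<\alpha$ with $L(q_1)+L(q_2)>1$. Take $\ell=\lfloor q_1r\rfloor$. For large $r$, (\ref{flat}) and Lemma 2 bound the dimension in (\ref{rank}) by a constant. Hence $m\geq(1+\alpha-q_1-o(1))r$, and we let $q_1$ decrease to $\sigma(\alpha)$.

For (b), take $\ell=\lceil4r(r-a)^2/a^2\rceil$. If $\ell\geq a$, the assertion follows from $m\geq2a-1\geq r-1$ \cite{bce}. Otherwise, since $\|h\|_{(\ell)}\geq\ell\|h\|_1/r$, inequality (\ref{flat}) and Lemma 5 with $n=r$ and $c=r-a$ give $\dim\Nul(B_{S^c})\leq1$. We conclude by (\ref{rank}).\qed

\subsection{Unknown Estimate}

So far the matrix could be tailored to $\tilde T$. The estimate may instead become available only to the decoder, and the sufficient condition in \cite[Theorem 1]{zy} is indeed independent of the position of $\tilde T$. In this situation we obtain a sharp bound, even if the estimates contain no wrong index.

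\begin{theorem}
Let $0\leq\omega<1$ and $1\leq\ell\leq k\leq N$. Let $A\in\R^{m\times N}$ be nondegenerate. Suppose that $A$ recovers every $x$ with $\|x\|_0=k$, for every estimate $\tilde T\subseteq\supp(x)$ that misses at most $\ell$ indices of $\supp(x)$.

(a) If $(1-\omega)\ell\geq2(N-k)$, then $m\geq N+k-1$.

(b) If $\ell\geq\eta N$ and $k\geq\kappa N$, where $\eta,\kappa\in(0,1]$ satisfy $\frac{1-\omega}2L(\eta)+L(\kappa)>1$, then $m\geq N+k-C$. The constant $C$ depends only on $\omega$, $\eta$ and $\kappa$.
\end{theorem}

\noindent{\bf Remark 6}\,\, The second design of Lemma 3 satisfies the hypotheses with $N+k-1$ rows. Thus (a) is exact, and (b) is exact up to an additive constant. For $\ell=k$, the condition in (a) reads $k/N\geq2/(3-\omega)$. For $\ell=k=N/2$, part (b) applies to every $\omega\leq0.48$, and the optimum is $3k-O(1)$.\medskip

\noindent{\bf Proof of Theorem 3.} Take a set $S$ of $k-1$ rows from Definition 2, and let $0\neq h\in\Nul(A_{S^c})$. Let $E\subseteq J$ index the $\ell$ and the $k$ entries of $h$ that are largest in magnitude. There is $p\in\Nul(A_S)$ with $\supp(p)=J$. For $\epsilon=\pm1$, put
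$$
y_i=\sign(p_i)h_i,\qquad E_\epsilon=\{i\in E:\epsilon y_i>0\}.
$$
Apply Lemma 1(a) with $T=\emptyset$ and this $\epsilon$. The resulting signal has support $J$, so it is recovered with the estimate $\tilde T=J\setminus E_\epsilon$. Therefore
$$
\epsilon\,\omega\sum_{i\in J}y_i+(1-\omega)\|h_{E_\epsilon}\|_1<\|h_{J^c}\|_1.
$$
Averaging over $\epsilon$, we obtain
\begin{align}
\frac{1-\omega}2\|h\|_{(\ell)}<\|h\|_1-\|h\|_{(k)}.\label{obl}
\end{align}
The right side is at most $(N-k)\|h\|_{(\ell)}/\ell$. So in case (a) no such $h$ exists, and $m-(k-1)\geq N$. In case (b), inequality (\ref{obl}) and Lemma 2 give $\dim\Nul(A_{S^c})\leq C-1$ with $C=d_0(\frac{1-\omega}2,\eta,\kappa)$. Hence $m-(k-1)\geq N-C+1$.\qed

\section{Entries outside the Estimate}

We return to a fixed estimate. Theorems 1 and 2 use only the signals supported in $\tilde T$. The next result includes the full linear cost of the other entries. Its proof does not require the value of $\mu$.

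\begin{theorem}
Let $A\in\R^{m\times N}$ recover $\Sigma$.

(a) If $\omega=0$, then $m\geq r+a-1+\mu(N-r,s)$.

(b) If $\omega>0$ and $A$ is nondegenerate, then $m\geq2a-1+\mu(N-r,s)$.
\end{theorem}

\noindent{\bf Remark 7}\,\, With signs, $r+\mu(N-r,s)$ rows suffice. Losing them thus costs at least $a-1$ rows in case (a). In case (b) it costs at least $(2\alpha-1)r-1$ rows, which is proportional to $r$ for any fixed accuracy above one half. For $\omega=0$, part (a) and Lemma 3 determine the optimum over all matrices as $r+a-1+\Theta(s\log(e(N-r)/s))$.\medskip

\noindent{\bf Proof of Theorem 4.} Put $n=N-r$, and fix $J\subseteq\tilde T$ with $|J|=a$. The columns in $J$ are independent, since a nonzero kernel vector cannot be recovered.

In case (a), choose $a-1$ rows $S$ that are independent on $J$, and any $0\neq p\in\Nul(A_S)$ supported in $J$. In case (b), choose $a-1$ rows $S$ from Definition 2 and $p\in\Nul(A_S)$ with support $J$, and then delete the columns in $\tilde T\setminus J$. Let $N'$ be the number of remaining columns, so that $N'=r+n$ in (a) and $N'=a+n$ in (b).

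In both cases, Lemma 1(b) shows that
$$
\|h_T\|_1<\|h_{\tilde T^c\setminus T}\|_1
$$
for all $0\neq h\in\Nul(A_{S^c})$ and all $T\subseteq\tilde T^c$ with $|T|\leq s$. The restriction to $\tilde T^c$ is therefore injective on $\Nul(A_{S^c})$. Its image is a subspace of $\R^n$ with the classical null space property of order $s$, so it has dimension at most $n-\mu(n,s)$. It follows that $N'-(m-a+1)\leq n-\mu(n,s)$, which gives both assertions.\qed

\section{Conclusion}

We have shown that a matrix suitable for phaseless weighted $\ell_1$ minimization must keep a null space inequality after many of its rows are erased. For positive weights and accuracy between $\alpha_0$ and $1$, this forces every matrix beyond the counts $r$ and $2\alpha r$. For nondegenerate matrices and few entries outside an accurate estimate, little can be saved over reading all magnitudes in the estimate and spending $k-1$ further rows on the signs.

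For a fixed estimate with $\omega>0$, the exact constant remains undetermined. We do not know whether the term $\sigma(\alpha)$ in Theorem 2 can be removed for large $\alpha$, or whether degenerate matrices can enter the range between Theorems 1 and 2. For positive weights our method gives no improvement when $\alpha\leq\alpha_0$, and complex measurements are not covered.

\begin{thebibliography}{99}

\bibitem{at}
Ak\c{c}akaya, M. and Tarokh, V. (2013). New conditions for sparse phase retrieval. \textit{arXiv preprint arXiv:1310.1351.}

\bibitem{bce}
Balan, R., Casazza, P. and Edidin, D. (2006). On signal reconstruction without phase. \textit{Applied and Computational Harmonic Analysis} \textbf{20}(3) 345--356.

\bibitem{dmt}
Dwork, C., McSherry, F. and Talwar, K. (2007). The price of privacy and the limits of LP decoding. In \textit{Proceedings of the 39th ACM Symposium on Theory of Computing} (pp. 85--94).

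\bibitem{fo}
Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \textit{Journal of Computer and System Sciences} \textbf{65}(4) 612--625.

\bibitem{fr}
Foucart, S. and Rauhut, H. (2013). \textit{A Mathematical Introduction to Compressive Sensing.} New York: Birkh\"auser.

\bibitem{fmsy}
Friedlander, M. P., Mansour, H., Saab, R. and Yilmaz, O. (2012). Recovering compressively sampled signals using partial support information. \textit{IEEE Transactions on Information Theory} \textbf{58}(2) 1122--1134.

\bibitem{gwx}
Gao, B., Wang, Y. and Xu, Z. (2016). Stable signal recovery from phaseless measurements. \textit{Journal of Fourier Analysis and Applications} \textbf{22}(4) 787--808.

\bibitem{huo}
Huo, H. (2021). Stable recovery of weighted sparse signals from phaseless measurements via weighted $\ell_1$ minimization. \textit{arXiv preprint arXiv:2107.04788.}

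\bibitem{ln}
Linial, N. and Novik, I. (2006). How neighborly can a centrally symmetric polytope be? \textit{Discrete and Computational Geometry} \textbf{36}(2) 273--281.

\bibitem{ms}
Mansour, H. and Saab, R. (2017). Recovery analysis for weighted $\ell_1$-minimization using the null space property. \textit{Applied and Computational Harmonic Analysis} \textbf{43}(1) 23--38.

\bibitem{mcs}
McMullen, P. and Shephard, G. C. (1968). Diagrams for centrally symmetric polytopes. \textit{Mathematika} \textbf{15} 123--138.

\bibitem{sc}
Schneider, R. (1975). Neighbourliness of centrally symmetric polytopes in high dimensions. \textit{Mathematika} \textbf{22} 176--181.

\bibitem{vx}
Voroninski, V. and Xu, Z. (2016). A strong restricted isometry property, with an application to phaseless compressed sensing. \textit{Applied and Computational Harmonic Analysis} \textbf{40}(2) 386--395.

\bibitem{wx}
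Wang, Y. and Xu, Z. (2014). Phase retrieval for sparse signals. \textit{Applied and Computational Harmonic Analysis} \textbf{37}(3) 531--544.

\bibitem{zy}
Zhou, Z. and Yu, J. (2017). Phaseless compressive sensing using partial support information. \textit{arXiv preprint arXiv:1705.04048.}

\end{thebibliography}
\end{document}
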